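# A Short Proof of the Structure Theorem behind Markov Clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Markov Cluster (*MCL*) algorithm reads a clustering from a nonnegative idempotent matrix without zero columns. The theorem that allows this states that the graph of such a matrix is transitive, that every arc ends in a node with a loop, and that every arc leaving a node with a loop is reciprocated. A proof of a few lines is given. It subtracts from one column the largest possible multiple of another, and inspects two entries of the remainder. The same subtraction gives the known decomposition of these matrices into rank one terms. Local convergence is then treated for expansion and inflation parameters equal to 2. Every stochastic matrix close enough to a stochastic doubly idempotent matrix with overlap-free clustering is shown to converge to a doubly idempotent matrix with that same clustering.

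*2020 Mathematics Subject Classification:* 15B48, 15B51, 60J10, 62H30.
*Keywords and Phrases:* Nonnegative idempotent matrix, graph clustering, Markov matrix, attractor, stability.

## 1. Introduction

The *MCL* algorithm of van Dongen [5] alternates two operations on a column stochastic matrix. Expansion takes a matrix power, and inflation takes an entrywise power and rescales the columns. In practice the process nearly always tends to an idempotent matrix. The link between such a limit and a clustering is Theorem 1 of [5], which describes the graph of any nonnegative idempotent matrix without zero columns. My main purpose is to give a simpler proof of that theorem under exactly its original hypotheses.

The basic idea is that a nonnegative vector fixed by the matrix is a combination of the columns, with its own entries as coefficients. As long as its entry at a node $\beta$ is positive, some more of column $\beta$ can therefore be subtracted from it. Once the largest possible multiple has been subtracted, the entry at $\beta$ is zero, and so is the entry at every node with an arc to $\beta$. Two of these zeros give the theorem.

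The theorem has a history outside clustering. Doob [6] described the idempotent stochastic matrices and Flor [8] the idempotent nonnegative matrices; see also DeMarr [3] and Berman and Plemmons [1]. There are versions for Banach lattices [7] and for Markov kernels [9]. The contribution in Section 3 is thus the argument and not the statement. It needs no reachability sets, block decomposition, normalization, spectral theory, or induction.

Section 2 fixes the terminology. Section 3 proves the structure theorem and compares the proof with earlier ones. Section 4 derives the convergence and stability results of [5] (Theorems 5, 7 and 8 there) from a single quadratic estimate. As in [5], these concern parameters equal to 2 and clusterings without overlap, but the restriction on the form of the perturbation in Theorem 8 is removed. Section 5 concludes. No proof below relies on a cited result.

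## 2. Basic terminology

Matrices are real and of dimension $n\times n$, and their indices are called nodes. Inequalities between vectors are entrywise. The $q^{th}$ unit vector is $e_q$, and $\|x\|=\sum_i|x_i|$. The terminology follows [5].

**Definition 1** A nonnegative matrix $M$ is **void-free** if it has no zero column. Its **associated graph** has an arc from $\alpha$ to $\beta$, written $\alpha\to\beta$, if and only if $M_{\beta\alpha}>0$. A node $\alpha$ with $\alpha\to\alpha$ is an **attractor**.

**Definition 2** A nonnegative vector is **homogeneous** if its nonzero entries are equal. A nonnegative matrix is **stochastic** if its columns sum to one. It is **doubly idempotent** if it is idempotent and its columns are homogeneous.

**Definition 3** The **inflation** of a probability vector $x$ is given by $(\Gamma x)_i=x_i^2/\sum_j x_j^2$. On stochastic matrices $\Gamma$ acts column by column. The **standard *MCL* process** with input $T_0$ is the sequence $T_{k+1}=\Gamma(T_k^2)$.

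A probability vector is fixed by $\Gamma$ exactly when it is homogeneous.

## 3. Structure of void-free idempotent matrices

**Theorem 1** ([5], Theorem 1) *Let $M$ be nonnegative, void-free and idempotent. For all nodes $\alpha,\beta,\gamma$,*

$$\alpha\to\beta\ \text{ and }\ \beta\to\gamma\quad\Longrightarrow\quad\alpha\to\gamma, \tag{3.1}$$

$$\alpha\to\alpha\ \text{ and }\ \alpha\to\beta\quad\Longrightarrow\quad\beta\to\alpha, \tag{3.2}$$

$$\alpha\to\beta\quad\Longrightarrow\quad\beta\to\beta. \tag{3.3}$$

**Proof** Statement (3.1) holds because $M_{\gamma\alpha}=(M^2)_{\gamma\alpha}\ge M_{\gamma\beta}M_{\beta\alpha}$.

Write $c_\gamma$ for column $\gamma$ of $M$, and let $\alpha\to\beta$. Since $c_\beta\neq0$, there is a largest $t\ge0$ for which $z=c_\alpha-t\,c_\beta$ is nonnegative. As $M$ fixes its own columns,

$$z=Mz=\sum_\gamma z_\gamma c_\gamma . \tag{3.4}$$

Hence $z\ge z_\beta c_\beta$, and the maximality of $t$ forces $z_\beta=0$. Entry $\beta$ of (3.4) then gives $0\ge z_\alpha M_{\beta\alpha}$, so $z_\alpha=0$ as well. Written out, these two equations are

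$$M_{\beta\alpha}=t\,M_{\beta\beta},\qquad M_{\alpha\alpha}=t\,M_{\alpha\beta}.$$

The first proves (3.3) and the second proves (3.2). $\square$

The void-free hypothesis serves only to keep $t$ finite. It cannot be dropped, since the idempotent matrix $\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$ violates both (3.2) and (3.3).

### The associated clustering

By (3.1) and (3.2), the relation $\to$ is an equivalence relation on the attractors. By (3.3), all arcs end in attractors. Every node has an outgoing arc, and by (3.1) a node with an arc into an equivalence class has arcs to all members of that class. This justifies the following definition from [5].

**Definition 4** The equivalence classes of attractors are the **attractor systems** of $M$. The **cluster** of an attractor system is the set of nodes having an arc into it. The clustering is **free of overlap** if the clusters are pairwise disjoint.

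The subtraction determines the entries of $M$ as well as its graph. This gives the void-free case of Flor's description [8], without the Perron–Frobenius theorem.

**Theorem 2** *Let $M$ be as in Theorem 1, and let $R$ contain one node from each attractor system. For all nodes $\alpha,\gamma$,*

$$M_{\gamma\alpha}=\sum_{\beta\in R}\frac{M_{\gamma\beta}M_{\beta\alpha}}{M_{\beta\beta}} .$$

*In particular, the principal submatrix on each attractor system is positive and has rank one.*

**Proof** If $\gamma$ is not an attractor, both sides vanish by (3.3). Otherwise only one term can be nonzero, namely that of the representative $\beta$ of the system containing $\gamma$. Form $z=c_\alpha-tc_\beta$ as before. The proof that $z_\beta=0$ did not use an arc $\alpha\to\beta$, so $t=M_{\beta\alpha}/M_{\beta\beta}$. Since $\gamma\to\beta$, entry $\beta$ of (3.4) gives $z_\gamma=0$. This says that $M_{\gamma\alpha}=tM_{\gamma\beta}$. $\square$

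### Relation to earlier proofs

The proof in [5] is a block argument. It forms the set of nodes reaching $\alpha$ and the set of nodes reachable from $\beta$, and partitions the matrix accordingly. It then derives an inequality for an off-diagonal block and multiplies it by the two diagonal blocks to reach a contradiction. Statement (3.3) takes a further argument about circuits. The textbook treatment in [1] also rests on a block decomposition.

The shortest earlier argument that I know, and the closest to the one above, is the maximum principle for idempotent stochastic matrices, which I associate with Doob [6] and Chung [2]. In the present convention, it shows that each row attains its maximum on the diagonal. To obtain Theorem 1 in this way, one checks that the column sums form a positive fixed row vector, and uses that vector to rescale the matrix to a stochastic one. One then considers the positions where a row is maximal, shows that this set is closed under arcs, and locates the diagonal position in it. Comparing two columns directly removes both the rescaling and the set of extremal positions: the maximality of $t$ puts a zero at $\beta$ immediately.

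Subtracting the largest admissible multiple of one nonnegative eigenvector from another is a classical device, familiar from proofs that the Perron root is simple. What I add is its application to two columns of $M$. My account of [1, 2, 6] is from memory, and I have not been able to consult the full texts of [3, 8], so I cannot exclude that this application occurs there.

## 4. Stability of equilibrium states without overlap

In [5] the behaviour near a doubly idempotent matrix is treated in three parts. Theorem 5 there gives quadratic convergence near matrices with entries 0 and 1. Theorem 7 shows that a small perturbation can at most refine an overlap-free clustering. Theorem 8 excludes refinement if the perturbation is confined to the diagonal blocks of the attractor systems; general perturbations are left open there. The next theorem covers these results, allows general perturbations, and proves that a limit exists.

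**Theorem 3** *Let $M$ be stochastic and doubly idempotent, with a clustering free of overlap. Let $T_0$ be a stochastic matrix with $\|T_0e_q-Me_q\|\le 1/(400n^2)$ for all $q$, and let $T_k$ be the standard MCL process.*

i) *If $M_{pq}=0$, then $(T_k)_{pq}$ and $(T_k^2)_{pq}$ are at most $2^{-2^k}$.*

ii) *The sequence $T_k$ converges to a doubly idempotent matrix with the same clustering as $M$.*

Let $A(q)$ be the support of column $q$ of $M$. As there is no overlap, $A(q)$ is a single attractor system, and $A(j)=A(q)$ for all $j\in A(q)$. Two nodes $p,q$ lie in the same cluster exactly when $A(p)=A(q)$. By homogeneity their columns in $M$ are then equal.

**Definition 5** For a stochastic matrix $T$, the **leak**, the **spread** and the **error** relative to $M$ are respectively

$$\lambda(T)=\max_q\sum_{p\notin A(q)}T_{pq},\qquad \delta(T)=\max_{A(p)=A(q)}\|Te_p-Te_q\|,\qquad \varepsilon(T)=\max\{\lambda(T),\,\delta(T)^2\}.$$

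The spread is a clusterwise form of Dobrushin's coefficient [4]. The observations that inflation squares the leak, and that expansion squares the deviation from rank one, come from Lemmas 8–10 of [5]. The quantity $\varepsilon$ allows the two effects to be handled together. Two lemmas prepare the proof.

**Lemma 1** *Let $x,y$ be probability vectors, let $S$ be a set of nodes, and let $m(x)$ denote the largest entry of $x$. Then*

$$\sum_{i\in S}(\Gamma x)_i\le n\Big(\sum_{i\in S}x_i\Big)^2, \tag{4.1}$$

$$\|\Gamma x-\Gamma y\|\le4n\,\|x-y\|, \tag{4.2}$$

$$\|\Gamma x-x\|\le2n\,\big(m(\Gamma x)-m(x)\big). \tag{4.3}$$

**Proof** Put $s=\sum_ix_i^2$ and $m=m(x)$, so that $1/n\le s\le m$. The lower bound on $s$ gives (4.1).

Let $u,v$ be the entrywise squares of $x,y$. Then $\|u-v\|\le2\|x-y\|$, and

$$\|\Gamma x-\Gamma y\|\le\frac{\|u-v\|+\big|\|v\|-\|u\|\big|}{s}\le2n\|u-v\|.$$

This gives (4.2).

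The entries $x_i(x_i-s)/s$ of $\Gamma x-x$ sum to zero, and the positive ones sum to at most $(m-s)/s$. Hence $\|\Gamma x-x\|\le2(m-s)/s$. Since $m(\Gamma x)-m=m(m-s)/s$ and $m\ge1/n$, inequality (4.3) follows. $\square$

**Lemma 2** *Let $T$ be stochastic, with leak $\lambda$, spread $\delta$ and error $\varepsilon$. For every node $q$,*

$$\lambda(T^2)\le2\lambda,\qquad \|T^2e_q-Te_q\|\le\delta+2\lambda,\qquad \varepsilon\big(\Gamma(T^2)\big)\le400n^2\varepsilon^2. \tag{4.4}$$

**Proof** Mass starting at $q$ can be outside $A(q)$ after two steps in two ways. It may be outside after one step, or it may leave from a node of $A(q)$ in the second step. Each way contributes at most $\lambda$, which proves the first inequality.

Columns of $T$ indexed by $A(q)$ are within distance $\delta$ of $Te_q$, and all columns are within distance 2 of it. So for any vector $x$,

$$\Big\|Tx-\Big(\sum_jx_j\Big)Te_q\Big\|=\Big\|\sum_jx_j(Te_j-Te_q)\Big\|\le\delta\|x\|+2\sum_{j\notin A(q)}|x_j| .$$

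The choice $x=Te_q$ gives the second inequality. The choice $x=Te_p-Te_q$, with $A(p)=A(q)$, gives $\delta(T^2)\le\delta^2+4\lambda\le5\varepsilon$. By (4.1) and (4.2), the matrix $\Gamma(T^2)$ therefore has leak at most $4n\varepsilon^2$ and spread at most $20n\varepsilon$. This proves the third inequality. $\square$

**Proof of Theorem 3** Put $f=1/(400n^2)$. Each column of $T_0-M$ sums to zero and has norm at most $f$, so $\lambda(T_0)\le f/2$ and $\delta(T_0)\le2f$. Hence $\varepsilon(T_0)\le f/2$. Iterating the last inequality of (4.4) gives

$$\varepsilon(T_k)\le f\cdot2^{-2^k}. \tag{4.5}$$

Together with $\lambda(T_k^2)\le2\lambda(T_k)$, this proves i).

Fix $q$, and put $x_k=T_ke_q$ and $\eta_k=\|x_{k+1}-\Gamma x_k\|$. By (4.2) and (4.4),

$$\eta_k\le4n\big(\delta(T_k)+2\lambda(T_k)\big),$$

so $\sum_k\eta_k$ is finite by (4.5). Since $m(\Gamma x_k)\le m(x_{k+1})+\eta_k$, inequality (4.3) gives

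$$\|x_{k+1}-x_k\|\le(2n+1)\eta_k+2n\big(m(x_{k+1})-m(x_k)\big).$$

The last term telescopes, so $\sum_k\|x_{k+1}-x_k\|$ is finite and $x_k$ converges. The limit is fixed by $\Gamma$ because $\eta_k\to0$, and is therefore homogeneous.

Thus $T_k$ tends to a stochastic matrix $L$ with homogeneous columns and $\lambda(L)=\delta(L)=0$. By the second inequality of (4.4), $L^2=L$. For each cluster $C$ of $M$, the columns of $L$ indexed by $C$ all equal one probability vector, whose support $B$ lies in $C$. So $B$ is an attractor system of $L$, and its cluster is exactly $C$. $\square$

**Remark** Suppose that $M$ has entries 0 and 1 only. Each $A(q)$ is then a singleton, so $L=M$ and $\lambda(T)=\max_{p,q}|T_{pq}-M_{pq}|$. If a column of $T^2$ has mass $g\le2\lambda(T)$ outside $A(q)$, then after inflation that mass is at most $g^2/((1-g)^2+g^2)\le2g^2$. Hence

$$\lambda\big(\Gamma(T^2)\big)\le8\lambda(T)^2,$$

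which is the quadratic convergence of Theorem 5 in [5], with the constant of Lemma 5 there.

## 5. Conclusions and further research

The structure theorem on which the *MCL* algorithm rests follows from one subtraction of columns, and so does the rank one decomposition of a nonnegative void-free idempotent matrix. For the standard process, one quadratic estimate shows that overlap-free clusterings of stochastic doubly idempotent matrices survive all sufficiently small stochastic perturbations. Overlap has to be excluded, as the example in Lemma 7 of [5] shows. Nothing is proved here about inputs far from a doubly idempotent matrix.

### Questions

- Can the radius $1/(400n^2)$ in Theorem 3 be replaced by one that depends only on the sizes of the attractor systems?
- When a clustering with overlap is perturbed slightly, does the standard process always converge, and which clusterings can result?
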